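# A PRODUCT LAW FOR INTERACTION SELECTION VIA KENDALL'S RANK CORRELATION IN IMBALANCED GAUSSIAN COPULA CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interaction filters compare Kendall's rank correlation of two predictors across classes. Their guarantees assume that every important interaction is visible in this comparison, which can fail for the interactions of the Bayes classifier. We remove this assumption for Gaussian copula classes whose latent correlation matrices have eigenvalues bounded away from zero and infinity. These matrices and their inverses may be dense. Suppose that the precision matrix of each class differs from that of the largest class in at most $s$ entries, each of size at least $\kappa$, with at most $1/\kappa$ in a row. We give a polynomial-time filter, based only on in-class ranks, that recovers the interactions when $n_k\gtrsim\kappa^{-2}$ and $n_1n_k\gtrsim s\kappa^{-2}$ up to logarithmic factors. Here $n_1$ is the size of the largest class and $n_k$ that of any other class. Thus the number of interactions is paid for by the *product* of two class sizes, and every class may be much smaller than $s$. For two classes and small $\kappa$, we prove that the first condition is necessary for every method, and that so is the second when $n_1\le s^{1-\varepsilon}$.

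*Key Words and Phrases:* Screening, Interaction, Imbalanced classification, Differential network, Minimax lower bound.

## 1. Introduction

Many classification problems have a large number of predictors and few observations of the class of interest. A rare disease, for example, may alter the way genes act together while leaving the distribution of each gene unchanged. Controls are then easy to collect and cases are not. One would like to know how many cases are needed to find the altered interactions, and how far controls can replace them.

Sure independence screening (Fan and Lv, 2008) ranks predictors by their marginal association with the response. Stepwise procedures for interactions were developed by Hao and Zhang (2014) and Li and Liu (2019). For classification, the Kendall Interaction Filter (KIF) of Anzarmou et al. (2023) compares in-class and pooled rank correlations. The Class-to-Class KIF (CCKIF) of Tanaka and Matsui (2024) compares the classes directly, so that minor classes are better represented. Zhou et al. (2019) study the related problem of testing equality of two Kendall matrices.

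The guarantees for KIF and CCKIF assume that each important pair has a large population score. This is a real restriction. A pair can enter the Bayes classifier although its joint distribution is the same in all classes. In addition, the theory of CCKIF assumes class probabilities of the same order, so it does not describe severe imbalance.

For Gaussian classes, the interactions of the Bayes classifier are the entries of a difference of precision matrices, called a differential network. Fan et al. (2015) screen them using sparse estimates of the individual precision matrices. Direct estimators of the difference were proposed by Zhao et al. (2014), Yuan et al. (2017), Jiang et al. (2018) and Cai and Zhang (2021). Xu and Gu (2016), whose setting is closest to ours, combine Kendall's rank correlation with a nonconvex penalty. Liu et al. (2017) and Fazayeli and Banerjee (2016) give conditions for Markov networks that treat the two sample sizes differently. To our knowledge, existing guarantees for a difference with $s$ entries either need a class with at least of order $s$ observations, or restrict the individual matrices through sparsity, row sums or irrepresentability.

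In this study, we restrict the individual matrices only through their eigenvalues. Under a signal strength condition and a degree condition on the difference, we show that an iterated version of CCKIF recovers the interactions when

$$n_k\ \gtrsim\ \frac1{\kappa^2}\Big(1+\frac{s}{n_1}\Big) \tag{1}$$

up to logarithmic factors. Here $\kappa$ is the signal strength and $n_1$ is the size of the largest class. For fixed $\kappa$, balanced classes need only about $\sqrt s$ observations each. If the major class has about $s$ observations, a polylogarithmic number of minor-class observations is enough. We also show that (1) is optimal up to logarithmic factors for two classes and small $\kappa$, whenever $n_1\le s^{1-\varepsilon}$ or $n_1\ge s$.

Section 2 describes CCKIF and the model. Section 3 presents the method and the upper and lower bounds. Section 4 works out two examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

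## 2. CCKIF and the interactions of the Bayes classifier

Let $X_1,\dots,X_p$ be predictors and $Y\in\{1,\dots,K\}$ a class label, with $p,K\ge2$. We observe independent samples of sizes $n_1,\dots,n_K$ from the classes, and class 1 is the largest. Write $\tau_k(X_j,X_l)$ for Kendall's rank correlation in class $k$. The CCKIF score is

$$w_{j,l}=\frac1{K^2}\sum_{k,k'}\pi_{k,k'}\,\big|\tau_k(X_j,X_l)-\tau_{k'}(X_j,X_l)\big|,$$

where $\pi_{k,k'}$ is a mean of the two class probabilities.

We assume a Gaussian copula in each class. That is, given $Y=k$, we have $X_j=g_{k,j}(Z_j)$, where the $g_{k,j}$ are unknown strictly increasing functions, $\boldsymbol Z\sim N(0,\Sigma_k)$, and $\Sigma_k$ is a correlation matrix. Then $\Sigma_{k,jl}=\sin\{\pi\tau_k(X_j,X_l)/2\}$. Put

$$\Delta_k=\Sigma_k^{-1}-\Sigma_1^{-1},\qquad k=2,\dots,K.$$

If there are no marginal effects, so that $g_{k,j}$ does not depend on $k$, then

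$$\log\frac{\mathbb P(Y=k\mid\boldsymbol X)}{\mathbb P(Y=1\mid\boldsymbol X)}=\text{constant}-\frac12\sum_{j,l}\Delta_{k,jl}Z_jZ_l .$$

The off-diagonal entries of the $\Delta_k$ are therefore the interaction coefficients of the Bayes classifier. If the margins differ between classes, they play the same role in the ratio of the copula densities. These entries are our target.

CCKIF detects the entries of $\Sigma_1-\Sigma_k$ instead. The two matrices are linked by the identity

$$\Sigma_k\Delta_k\Sigma_1=\Sigma_1-\Sigma_k, \tag{2}$$

on which the estimator of Zhao et al. (2014) is based. Each class-to-class difference is thus a linear combination of all the interaction coefficients, and the terms may cancel.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms, and $|\cdot|$ for the Euclidean norm. Also $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\operatorname{sym}A=(A+A^\top)/2$. The entrywise product is denoted by $\circ$.

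## 3. Proposed method

### 3.1. Iterated CCKIF score

The method repeatedly removes from the class-to-class difference the part explained by the interactions found so far. Its inputs are an eigenvalue bound $M\ge1$, a signal strength $\kappa\in(0,1]$, a number $T$ of rounds, and a possibly empty set $J$ of diagonal positions that are never thresholded.

Divide class $k$ into $T$ disjoint batches, each consisting of $h_k=\lfloor n_k/(2T)\rfloor$ disjoint pairs of observations. Consider a batch with $h$ pairs. For its $i$-th pair $(\boldsymbol x,\boldsymbol x')$, let $\Lambda_i$ be the matrix with entries $\operatorname{sign}\{(x_j-x_j')(x_l-x_l')\}$. Its mean is the in-class Kendall matrix. With $\sin(\pi x/2)=\sum_r a_rx^r$, define

$$\hat\Sigma=\sum_{r=1}^h a_r\binom hr^{-1}\sum_{i_1<\dots<i_r}\Lambda_{i_1}\circ\dots\circ\Lambda_{i_r}. \tag{3}$$

Each entry depends only on the number of concordant pairs, so it can be read from a table of $h+1$ values. We use (3) because the usual sine transform has a bias of order $1/h$, which can accumulate over many entries.

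Let $\hat\Sigma_{k,t}$ be (3) for batch $t=0,\dots,T-1$ of class $k$. Put $\gamma=M^{-4}$ and $\lambda=\gamma\kappa/6$. Let $\Theta$ leave the entries in $J$ unchanged and apply to all other entries the function

$$x\mapsto\operatorname{sign}(x)\min\big\{|x|,\ (1+\gamma/2)(|x|-\lambda)_+\big\}.$$

This is the firm thresholding of Gao and Bruce (1997), which corresponds to the concave penalty of Zhang (2010). Let $\Pi$ truncate the eigenvalues of a symmetric matrix to $[-M-2,M+2]$. Starting from $D_{k,0}=0$, compute

$$D_{k,t+1}=\Pi\,\Theta\Big(D_{k,t}+M^{-2}\big\{\hat\Sigma_{1,t}-\hat\Sigma_{k,t}-\operatorname{sym}(\hat\Sigma_{k,t}D_{k,t}\hat\Sigma_{1,t})\big\}\Big). \tag{4}$$

The iterated CCKIF score and the selected set are

$$\hat w_{j,l}=\max_{2\le k\le K}|(D_{k,T})_{jl}|,\qquad \hat{\boldsymbol S}=\{(j,l):j<l,\ \hat w_{j,l}>\kappa/2\}.$$

The first round is a class-to-class filter on the sine scale. The later rounds are gradient steps, on fresh data, for the quadratic loss associated with (2), which is also used by Xu and Gu (2016) and Yuan et al. (2017). Once the tables are computed, the cost is $O(p^2\sum_kn_k)$ operations together with $O(KT)$ products and eigendecompositions of $p\times p$ matrices.

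### 3.2. Theoretical properties

We use the following conditions.

**(C1)** The eigenvalues of every $\Sigma_k$ lie in $[1/M,M]$.

**(C2)** For each $k\ge2$ there is a symmetric set $\mathcal A_k\supseteq J$ of positions such that $|\Delta_{k,jl}|\ge\kappa$ on $\mathcal A_k\setminus J$. The entries of $\Delta_k$ outside $\mathcal A_k$ have Frobenius norm at most $\gamma\kappa/30$.

**(C3)** Each $\mathcal A_k$ has at most $s$ elements, where $s\ge1$, and at most $1/\kappa$ elements in any row.

The active set is $\boldsymbol S=\{(j,l):j<l,\ \max_k|\Delta_{k,jl}|\ge\kappa\}$. No condition is placed on the CCKIF scores.

Since $\kappa$ is only a lower bound, the row condition can be met by decreasing it. For example, suppose that all nonzero entries outside $J$ have size at least $\kappa_*$. By (C1), a row has at most $M^2/\kappa_*^2$ such entries, so $\kappa=(1+M^2/\kappa_*^2)^{-1}$ is admissible. If the diagonal of $\Delta_k$ may have many small entries, one takes $J$ to be the whole diagonal, and then $s\ge p$.

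**Theorem 1 (Exact selection property).** *Assume (C1)–(C3). Let $0<\alpha<1$, $T\ge2M^4\log(10M\sqrt s/\kappa)$ and $L=\log(Kp^2T/\alpha)$. There is a constant $C$, depending only on $M$, such that if*

$$n_k\ge \frac{C\,TL}{\kappa^2}\quad\text{and}\quad n_1n_k\ge \frac{C\,(TL)^2s}{\kappa^2}\qquad(k=2,\dots,K), \tag{5}$$

*then with probability at least $1-\alpha$,*

$$\max_k\|D_{k,T}-\Delta_k\|_{\max}\le2\kappa/5\qquad\text{and}\qquad\hat{\boldsymbol S}=\boldsymbol S .$$

Theorem 1 gives both sure screening and correct ranking, with no restriction on the ratios of the class sizes. The value of $s$ need not be known, because $T$ can be chosen from the bound $p^2$ on the size of $\mathcal A_k$. The product in (5) comes from the last term of (4). There, the only error that grows with $s$ contains the sampling errors of both classes as factors.

The proof uses the estimator (3) only through Lemma 1 of the Appendix. For Gaussian classes with arbitrary means and variances, that lemma also holds for the batch average of $(\boldsymbol x-\boldsymbol x')(\boldsymbol x-\boldsymbol x')^\top/2$. With this estimator, Theorem 1 holds for ordinary differential networks, where the $\Sigma_k$ are covariance matrices.

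We next show that both conditions in (5) are needed. Let $\mathcal P$ be the set of two-class centered Gaussian models that satisfy (C1)–(C3) with $M=3$ and $J=\emptyset$, and in which each predictor has the same variance in both classes. A selection rule may use the raw data and unlimited computation.

**Theorem 2 (Necessity of the product law).** *For each $\varepsilon\in(0,1)$ there is $\kappa_0>0$ with the following property. Consider any sequence of problems with $s\to\infty$, $s\le p$, $n_2\le n_1$ and $\kappa\le\kappa_0$, and any selection rules $\tilde{\boldsymbol S}$.*

*i. If $n_2\kappa^2=o(\log p)$, then $\inf_{\mathcal P}\mathbb P(\tilde{\boldsymbol S}=\boldsymbol S)\to0$.*

*ii. If $n_1n_2\kappa^2=o(s)$ and $n_1\le s^{1-\varepsilon}$, then $\inf_{\mathcal P}\mathbb P(\tilde{\boldsymbol S}=\boldsymbol S)\le1/2+o(1)$.*

*iii. If $n_1^2\kappa^2=o(s)$ and the rule always keeps at most $o(p^2)$ pairs, then $\inf_{\mathcal P}\mathbb P(\boldsymbol S\subseteq\tilde{\boldsymbol S})\to0$.*

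*Parts i and ii hold even if the rule is told $|\boldsymbol S|$.*

The last statement shows that no score has the ranking consistency property uniformly over $\mathcal P$ in the ranges of parts i and ii. Part iii shows that for balanced classes the threshold $\sqrt s/\kappa$ applies even to a very weak form of sure screening. The models in the proof also satisfy the conditions when $J$ is the whole diagonal, with $s+p$ in place of $s$.

The proof of part ii hides a few random directions in the part of the precision matrix that the classes share. Hidden directions and matched moments are used for one-sample regression by Verzelen and Gassiat (2018), and Kong and Valiant (2018) prove related bounds. Here we choose a prior under which one variable is exactly conditionally Gaussian, jointly over both samples. The product $n_1n_2$ then appears as the number of cross-class entries of a Gram matrix.

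Together, the two theorems give the boundary on the polynomial scale.

**Corollary 1.** *Let $n_1=\lfloor s^{b_1}\rfloor$, $n_2=\lfloor s^{b_2}\rfloor$ and $\kappa=s^{-b_0}$, where $b_0>0$ and $b_1\ge b_2>0$. Suppose that $s\to\infty$, $s\le p$ and $\log p=s^{o(1)}$. Exact selection with probability tending to one, uniformly over $\mathcal P$, is possible if*

$$b_2>2b_0+(1-b_1)_+,$$

*and impossible if the reverse strict inequality holds.*

## 4. Examples

### 4.1. Interactions that CCKIF ranks incorrectly

Let $\Sigma_1=I$, and let $\Sigma_2$ be block diagonal with the blocks

$$\begin{pmatrix}1&0&1/2\\0&1&1/2\\1/2&1/2&1\end{pmatrix},\qquad\begin{pmatrix}1&1/4&1/2\\1/4&1&1/2\\1/2&1/2&1\end{pmatrix}.$$

The corresponding blocks of $\Delta_2$ are

$$\begin{pmatrix}1/2&1/2&-1\\1/2&1/2&-1\\-1&-1&1\end{pmatrix},\qquad\begin{pmatrix}1/3&0&-2/3\\0&1/3&-2/3\\-2/3&-2/3&2/3\end{pmatrix}.$$

The pair $(1,2)$ enters the Bayes classifier, but $w_{1,2}=0$. The pair $(4,5)$ does not enter it, but $w_{4,5}>0$. No sample size or choice of positive weights corrects this ranking. Conditions (C1)–(C3) hold with $M=4$ and $\kappa=1/3$, so Theorem 1 applies, also when the blocks are repeated any number of times.

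### 4.2. The value of the major class

Fix a sufficiently small $\kappa$, and take $p=s$, $n_1\approx s^{0.9}$ and $n_2\approx s^{0.2}$. The total sample size is much smaller than $s$, yet Theorem 1 gives exact selection throughout $\mathcal P$.

If only $s^{0.7}$ observations of the major class are kept, Theorem 2 ii shows that no method can guarantee exact selection. If the major class is undersampled to the size of the minor class, part iii applies. Any rule that keeps a vanishing fraction of the pairs then misses an important one, with probability tending to one, in some model of $\mathcal P$.

## 5. Discussion

Under (C1)–(C3), class-to-class rank comparisons can find the interactions of the Bayes classifier even when these are not marginally visible. Up to logarithmic factors, a minor class needs $\kappa^{-2}$ observations of its own. The further cost of having many interactions is shared multiplicatively with the major class.

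The bounds differ by logarithmic factors, and by a factor of at most $s^\varepsilon$ more when $s^{1-\varepsilon}<n_1<s$. We have not determined the best dependence on row degrees larger than the reciprocal of the signal strength. It is also open whether a moderately large superset of $\boldsymbol S$ can be found when $n_1n_2\kappa^2\ll s\ll n_1^2\kappa^2$.

The method takes $M$ and $\kappa$ as inputs. Its constants are not optimized, and we have not studied it numerically. Condition (C1) with fixed $M$ excludes strong common factors, such as the equicorrelated design simulated by Tanaka and Matsui (2024).

## Appendix: Proofs

Write $\|\xi\|_m=(\mathbb E|\xi|^m)^{1/m}$ for $m\ge2$. We use four standard facts, in which $C$ is an absolute constant. See Pisier (1986) for (F2) and Vershynin (2018) for the others.

**(F1)** If the $\zeta_j$ are independent and centered, and are either bounded by 2 or standard normal, then $\|a^\top\zeta\|_m\le C\sqrt m\,|a|$ and $\|\zeta^\top A\zeta-\mathbb E\zeta^\top A\zeta\|_m\le Cm\|A\|_F$.

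**(F2)** For a smooth function $F$ of a standard normal vector, $\|F-\mathbb EF\|_m\le C\sqrt m\,\big\||\nabla F|\big\|_m$. If $|\nabla F|\le b$, then $\mathbb Ee^{F-\mathbb EF}\le e^{Cb^2}$.

**(F3)** If $\xi$ is centered and $\|\xi\|_m\le bm$ for all $m\ge2$, the mean of $h$ independent copies has $m$-norm at most $Cb(\sqrt{m/h}+m/h)$.

**(F4)** For an $n\times q$ standard normal matrix $G$ with $n\le q$, $\|GG^\top/q-I\|=O_P(\sqrt{n/q})$.

Until the end of the proof of Theorem 1, $C$ may depend on $M$. Lemma 1 shows that the error of (3) is small in every fixed direction, sparse or not.

**Lemma 1.** *Let $\hat\Sigma$ be given by (3) for a class whose matrix $\Sigma$ satisfies (C1). If $\max(2,2\log p)\le m\le h$, then for every fixed matrix $A$,*

$$\|\langle A,\hat\Sigma-\Sigma\rangle\|_m\le C\sqrt{m/h}\,\|A\|_F .$$

### Proof of Lemma 1

Let $\tau=\mathbb E\Lambda_1$. We first show that

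$$\|\langle A,\Lambda_1-\tau\rangle\|_m\le Cm\|A\|_F\qquad\text{for all }m\ge2. \tag{6}$$

We may take $A$ symmetric with zero diagonal. The matrix $\Lambda_1$ has the law of $SS^\top$, where $S=\operatorname{sign}(Z)$ and $Z\sim N(0,\Sigma)$. As in Barber and Kolar (2018), write $Z=M^{-1/2}G+Z'$, with independent $G\sim N(0,I)$ and $Z'\sim N(0,\Sigma-I/M)$. Given $Z'$, the $S_j$ are independent with means $\mu_j=2\Phi(\sqrt MZ_j')-1$.

The vector $\mu$ is centered and is a smooth $M$-Lipschitz function of a standard normal vector. By (F2), $\|a^\top\mu\|_m\le C\sqrt m|a|$. Applying this to the rows of $A$ and using Minkowski's inequality gives $\big\||A\mu|\big\|_m\le C\sqrt m\|A\|_F$. With $\zeta=S-\mu$,

$$S^\top AS=\zeta^\top A\zeta+2\mu^\top A\zeta+\mu^\top A\mu .$$

The first two terms have conditional mean zero, and (F1) applied given $Z'$ bounds their $m$-norms by $Cm\|A\|_F$. The gradient of the third has length at most $2M|A\mu|$, so (F2) gives the same bound after centering. This proves (6).

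Next,

$$\langle A,\Lambda_1\circ\dots\circ\Lambda_r-\tau^{\circ r}\rangle=\sum_{i=1}^r\langle A\circ\Lambda_1\circ\dots\circ\Lambda_{i-1}\circ\tau^{\circ(r-i)},\ \Lambda_i-\tau\rangle .$$

Multiplying entries by numbers in $[-1,1]$ does not increase the Frobenius norm. Applying (6) conditionally to each term bounds the $m$-norm of the sum by $Crm\|A\|_F$, for all $m\ge2$.

The U-statistic of degree $r$ in (3) is an average, over permutations, of means of $\lfloor h/r\rfloor$ independent such products (Hoeffding, 1963). By (F3), for $m\le h$ its centered inner product with $A$ has $m$-norm at most $Cr^2\sqrt{m/h}\|A\|_F$. Since $\sum_r|a_r|r^2<\infty$, the asserted bound holds for $\hat\Sigma-\mathbb E\hat\Sigma$. Finally,

$$\|\mathbb E\hat\Sigma-\Sigma\|_F\le p\sum_{r>h}\frac{(\pi/2)^r}{r!}\le Cpe^{-h}\le Ce^{-h/2}\le Ch^{-1/2}.\qquad\square$$

For the covariance estimator mentioned after Theorem 1, the lemma follows directly from (F1) and (F3).

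Fix $k$, and define $H(D)=\operatorname{sym}(\Sigma_kD\Sigma_1)$ on symmetric matrices. By (2), the expression in braces in (4), evaluated at a symmetric matrix $D$, equals $H(\Delta_k-D)+\xi_t(D)$. Here, with $E_k=\hat\Sigma_{k,t}-\Sigma_k$ and $E_1=\hat\Sigma_{1,t}-\Sigma_1$,

$$\xi_t(D)=E_1-E_k-\operatorname{sym}(E_kD\Sigma_1+\Sigma_kDE_1+E_kDE_1).$$

**Lemma 2.** *Assume (C1). Let $U$ and $D$ be fixed symmetric matrices with $\|D\|\le M+2$ and $\|D\|_F\le3M\sqrt s$. If $L\le h_k$, then*

$$\|\langle U,\xi_t(D)\rangle\|_L\le\nu\|U\|_F,\qquad \nu=C\Big(\sqrt{\frac L{h_k}}+\frac{L\sqrt s}{\sqrt{h_1h_k}}\Big).$$

### Proof of Lemma 2

Note that $L\ge\max(2,2\log p)$ and $h_1\ge h_k$. Each term that is linear in $E_1$ or $E_k$ is the inner product of that error with a fixed matrix of Frobenius norm at most $C\|U\|_F$. Lemma 1 bounds these terms.

The remaining term is $\langle UE_1D,E_k\rangle$. Since $E_1$ and $E_k$ are independent, Lemma 1 bounds its $L$-norm by $C\sqrt{L/h_k}\,\big\|\|UE_1D\|_F\big\|_L$. Let $u_a$ and $d_b$ be the columns of $U$ and $D$. By Minkowski's inequality and Lemma 1,

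$$\big\|\|UE_1D\|_F\big\|_L^2\le\sum_{a,b}\|u_a^\top E_1d_b\|_L^2\le\frac{CL}{h_1}\|U\|_F^2\|D\|_F^2.\qquad\square$$

### Proof of Theorem 1

Fix $k$ and omit it from $D_{k,t}$, $\Delta_k$ and $\mathcal A_k$. Let $P$ set the entries outside $\mathcal A$ to zero. We split the error of $D_t$ into a linear noise process, which is small entrywise, and a remainder, which contracts in Frobenius norm.

The map $H$ is self-adjoint, and $\langle D,H(D)\rangle=\|\Sigma_k^{1/2}D\Sigma_1^{1/2}\|_F^2$. Its spectrum therefore lies in $[M^{-2},M^2]$. Hence $\mathcal G=\mathrm{Id}-M^{-2}H$ has norm at most $1-\gamma$ with respect to $\|\cdot\|_F$.

*Step 1: the noise process.* Put $\tilde\xi_t=\xi_t(D_t)\mathbb 1\{\|D_t\|_F\le3M\sqrt s\}$, and define

$$N_0=0,\qquad N_{t+1}=\mathcal GPN_t+M^{-2}\tilde\xi_t .$$

Then $N_{t+1}=M^{-2}\sum_{i=0}^t(\mathcal GP)^{t-i}\tilde\xi_i$. Each entry of $N_{t+1}$ is thus a sum $\sum_i\langle U_i,\tilde\xi_i\rangle$, where the $U_i$ are deterministic symmetric matrices with $\|U_i\|_F\le(1-\gamma)^{t-i}$.

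The matrix $D_i$ depends only on earlier batches, and $\|D_i\|\le M+2$ always holds. If the constant in (5) is large enough, then $h_k\ge L$ and $e\nu/\gamma\le\lambda$. Lemma 2, applied given the earlier batches, shows that each entry of $N_{t+1}$ has $L$-norm at most $\nu/\gamma$. By Markov's inequality, it exceeds $\lambda$ in absolute value with probability at most $e^{-L}$. So with probability at least $1-Kp^2Te^{-L}=1-\alpha$,

$$\|N_t\|_{\max}\le\lambda\qquad\text{for all }t\le T\text{ and all classes}. \tag{7}$$

We work on this event from now on.

*Step 2: the effect of $\Theta$ and $\Pi$.* The thresholding function vanishes on $[-\lambda,\lambda]$. It is the identity when $|x|\ge\lambda(1+2/\gamma)$, and hence when $|x|\ge\kappa/2$. By (C2) and (7), $\Theta(P\Delta+N_t)=P\Delta+PN_t$.

We have $\|\Delta\|\le M$, so $\|P\Delta\|\le M+1$ by (C2). By (C3), the absolute row sums of the symmetric matrix $PN_t$ are at most $\lambda/\kappa\le1$, so $\|PN_t\|\le1$. Therefore

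$$\Pi\Theta(P\Delta+N_t)=P\Delta+PN_t. \tag{8}$$

Moreover, $\Pi$ is the Frobenius projection onto a closed convex set. Thus $\Pi\Theta$ is Lipschitz in $\|\cdot\|_F$ with constant $1+\gamma/2$.

*Step 3: the remainder.* Let $B_t=D_t-P\Delta-PN_t$. We prove by induction that

$$\|B_t\|_F\le(1-\gamma/2)^tM\sqrt s+\kappa/10. \tag{9}$$

This holds at $t=0$, because $\|P\Delta\|_F\le M\sqrt s$. If it holds at $t$, then

$$\|D_t\|_F\le2M\sqrt s+\lambda\sqrt s+\kappa/10\le3M\sqrt s,$$

so $\tilde\xi_t=\xi_t(D_t)$. The argument of $\Pi\Theta$ in (4) then equals

$$P\Delta+N_{t+1}+\mathcal GB_t+M^{-2}H(\Delta-P\Delta).$$

By (8), the Lipschitz bound and (C2),

$$\|B_{t+1}\|_F\le\Big(1+\frac\gamma2\Big)\Big\{(1-\gamma)\|B_t\|_F+\frac{\gamma\kappa}{30}\Big\}\le\Big(1-\frac\gamma2\Big)\|B_t\|_F+\frac{\gamma\kappa}{20}.$$

This gives (9) at $t+1$.

The choice of $T$ yields $\|B_T\|_F\le\kappa/5$. Hence $\|D_T-P\Delta\|_{\max}\le\kappa/6+\kappa/5=11\kappa/30$. An off-diagonal entry of $D_T$ therefore exceeds $\kappa/2$ in absolute value exactly when its position is in $\mathcal A$, which proves $\hat{\boldsymbol S}=\boldsymbol S$. Adding $\|\Delta-P\Delta\|_{\max}\le\kappa/30$ gives the error bound. $\square$

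### A family of models for Theorem 2

Fix an integer $R\ge1$. From now on, constants may depend on $R$. For $a=1,\dots,R$ and $w\ge0$, put

$$\theta_a=\frac aR,\qquad\varphi_a(w)=\frac w{1+\theta_aw},\qquad f=\sum_ac_a^2\varphi_a,\qquad\delta_f=f(3/2)-f(1).$$

Assume that $R\sum_ac_a^2\le1/100$, so that $0\le f\le1/100$. Let $0\le\rho\le1/100$, and set $(w_1,w_2)=(1,3/2)$ and $(\sigma_1^2,\sigma_2^2)=(1,1+\rho)$.

We describe $2q+2$ predictors by their sums and differences,

$$u,u'=\frac{X_1\pm X_2}{\sqrt2},\qquad z_j,z_j'=\frac{X_{2j+1}\pm X_{2j+2}}{\sqrt2}\quad(j=1,\dots,q).$$

Stack the $n=n_1+n_2$ observed values of $u$ and $z$, class 1 first, into $\boldsymbol u\in\mathbb R^n$ and $Q\in\mathbb R^{n\times q}$. Put $W=QQ^\top/q$ and $\bar W=\operatorname{diag}(I_{n_1},\tfrac32I_{n_2})$.

Define a law $\mathbb M(f,\rho)$ for the data as follows. All observed values of $z_j$, $z_j'$ and $u'$ are independent centered normal variables, with variances $w_k$, $2-w_k$ and $2-\sigma_k^2$ in class $k$. Given these,

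$$\boldsymbol u\sim N(0,\Gamma_f^{-1}),\qquad\Gamma_f=\operatorname{diag}(I_{n_1},\sigma_2^{-2}I_{n_2})+f(\bar W)-f(W). \tag{10}$$

Here functions of symmetric matrices act on the eigenvalues. The spectrum of $\Gamma_f$ lies in $[1/2,2]$.

We will use the following consequence of the Gaussian Kullback–Leibler formula. If two precision matrices have spectra in $[1/4,4]$, the divergence between the corresponding centered normal laws is at most a constant times their squared Frobenius distance. Pinsker's inequality then bounds the total variation distance.

**Lemma 3.** *Suppose that $q\to\infty$, $n_2\le n_1=o(q)$, $n_1n_2\kappa^2=o(q)$, $n_2\kappa^2\ge1$ and $\sum_ac_a^2=O(\kappa)$. There is a prior on two-class centered Gaussian models with the following properties, where the error terms are uniform over these models.*

*(a) Each predictor has the same variance $1+o(1)$ in both classes, (C1) holds with $M=3$, and $\Delta_2$ is block diagonal with $2\times2$ blocks. Up to factors $1+o(1)$, the off-diagonal and diagonal entries of the first block are*

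$$\frac{\delta_f}2-\frac\rho{1-\rho^2}\qquad\text{and}\qquad\frac{\delta_f}2+\frac{\rho^2}{1-\rho^2}+o(\kappa),$$

*and those of the other blocks are $-2/3$ and $1/3$.*

*(b) The marginal law of the data is within $o(1)$ of $\mathbb M(f,\rho)$ in total variation.*

### Proof of Lemma 3

*Step 1: the prior.* For $V=(v_1,\dots,v_R)\in\mathbb R^{q\times R}$, put $\beta=\sum_ac_av_a$. Give $(u,z)$ in class $k$ the precision matrix

$$\Omega_k(V)=\begin{pmatrix}\sigma_k^{-2}+f(w_k)&-\beta^\top\\-\beta&w_k^{-1}I+\sum_a\theta_av_av_a^\top\end{pmatrix}.$$

Completing the square in each $v_a^\top z$ shows that its quadratic form is at least $(\sigma_k^{-2}-\sum_ac_a^2/\theta_a)u^2+|z|^2/w_k$. Thus $\Omega_k(V)\succeq I/2$ for every $V$. The variables $u'$ and $z_j'$ are independent of everything else, with the variances given above.

Give $V$ the density proportional to

$$\exp\Big(-\frac q2\sum_a|v_a|^2\Big)\det\Omega_1(V)^{-n_1/2}\det\Omega_2(V)^{-n_2/2}.$$

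This is integrable, and the determinants cancel those in the likelihood. The joint density of $(V,\boldsymbol u,Q)$ therefore depends on $V$ only through

$$\prod_a\exp\Big\{-\frac12v_a^\top(qI+\theta_aQ^\top Q)v_a+c_a\boldsymbol u^\top Qv_a\Big\}. \tag{11}$$

*Step 2: the law of the data.* Since $Q(qI+\theta_aQ^\top Q)^{-1}Q^\top=\varphi_a(W)$, the integral of (11) over $V$ is proportional to

$$\exp\{\boldsymbol u^\top f(W)\boldsymbol u/2\}\prod_a\det(I+\theta_aW)^{-1/2}.$$

The conditional law of $\boldsymbol u$ given $Q$ is thus exactly (10). Relative to its law under $\mathbb M(f,\rho)$, the matrix $Q$ has density proportional to $e^{-\ell(Q)}$, where

$$\ell(Q)=\frac12\sum_a\log\det(I+\theta_aW)+\frac12\log\det\Gamma_f .$$

With $F_a=(I+\theta_aW)^{-1}$, differentiation gives

$$\nabla\ell=\frac1q\sum_a\big(\theta_aI-c_a^2F_a\Gamma_f^{-1}\big)F_aQ .$$

We have $\|F_aQ\|\le\sqrt{q/\theta_a}$, and $\nabla\ell$ has $n$ rows. Hence $\|\nabla\ell\|_F\le C\sqrt{n/q}$ everywhere. By (F2) and Jensen's inequality, the chi-square divergence between the two laws of $Q$ is

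$$\frac{\mathbb Ee^{-2\ell}}{(\mathbb Ee^{-\ell})^2}-1\le e^{Cn/q}-1=o(1),$$

with expectations taken under $\mathbb M(f,\rho)$. This proves (b) for the present prior.

*Step 3: the variances.* By (11), given the data, the $v_a$ are independent normal vectors. Their means have squared length $c_a^2\boldsymbol u^\top WF_a^2\boldsymbol u/q=O_P(n/q)$. Their covariance matrices have all eigenvalues at most $1/q$, and at least $q-n$ eigenvalues equal to $1/q$. It follows that

$$V^\top V=I+O_P(n/q+q^{-1/2}). \tag{12}$$

The prior is invariant under rotations of $\mathbb R^q$. Each $v_a/|v_a|$ is therefore uniform on the sphere, and $\sum_jv_{aj}^4=O_P(1/q)$.

Let $c=(c_a)$. By the Schur complement formula, the reciprocal of the variance of $u$ in class $k$ is

$$\sigma_k^{-2}+f(w_k)-c^\top\{w_k^{-1}I+V^\top V\operatorname{diag}(\theta)\}^{-1}V^\top Vc .$$

The last two terms cancel when $V^\top V=I$. By (12), this variance is $\sigma_k^2+O_P(\kappa n/q+q^{-1/2})$.

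The covariance matrix of $z$ has norm at most 2, and it acts as $w_kI$ on the orthogonal complement of the columns of $V$. It therefore equals $w_kI+VBV^\top$ with $\|B\|=O_P(1)$. Its diagonal is within Euclidean distance $O_P(q^{-1/2})$ of $(w_k,\dots,w_k)$.

Let $\Psi_k$ be the precision matrix of $(X_1,\dots,X_{2q+2})$ in class $k$, and let $\boldsymbol d_k$ be the diagonal of $\Psi_k^{-1}$. We have shown that

$$|\boldsymbol d_k-\boldsymbol 1|=O_P(\kappa n/q+q^{-1/2})=o_P(n_2^{-1/2}). \tag{13}$$

The last step uses $n_1n_2\kappa^2=o(q)$ and $n=o(q)$. Condition the prior on an event of probability $1-o(1)$ on which (13) holds with a deterministic $o(n_2^{-1/2})$ bound and the spectra of the $\Psi_k$ lie in $[1/2,5/2]$. The spectral bound is available by (12). This conditioning preserves (b).

*Step 4: equal variances.* On the ball $|x|\le1/4$, consider the function

$$x\mapsto x^\top\boldsymbol d_1-\log\det\{\Psi_2+\operatorname{diag}(x)\}.$$

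Its Hessian is at least $I/9$, and its gradient at zero is $\boldsymbol d_1-\boldsymbol d_2$. Its minimizer thus satisfies $|x|\le18|\boldsymbol d_1-\boldsymbol d_2|=o(n_2^{-1/2})$, and is interior for large $q$. The vanishing of the gradient says that $\{\Psi_2+\operatorname{diag}(x)\}^{-1}$ has diagonal $\boldsymbol d_1$.

Replace $\Psi_2$ by $\Psi_2+\operatorname{diag}(x)$. For each $V$, this changes the law of the data by Kullback–Leibler divergence $O(n_2|x|^2)=o(1)$, so (b) still holds. Also $|x|=o(\kappa)$, because $n_2\kappa^2\ge1$.

Before this replacement, all terms involving $V$ cancel in the difference of the two precision matrices. In the coordinates $u,u',z_j,z_j'$ the difference is diagonal, with entries

$$\delta_f-\frac\rho{1+\rho},\qquad\frac\rho{1-\rho},\qquad-\frac13,\qquad1 .$$

Taking half-differences and half-sums gives the entries listed in (a). The replacement changes only the diagonal, by $o(\kappa)$. Finally, passing to correlation matrices multiplies both precision matrices on both sides by the same diagonal matrix $I+o(1)$. This preserves the zero pattern and leaves the spectra in $[1/3,3]$. $\square$

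### Proof of Theorem 2

*Part i.* Take $\Sigma_1=I$, and let $\Sigma_2$ differ from $I$ only by a correlation $\kappa$ at one pair. The corresponding entry of $\Delta_2$ is $-\kappa/(1-\kappa^2)$, and the two nonzero diagonal entries are $\kappa^2/(1-\kappa^2)$. For $\kappa_0\le10^{-4}$ the diagonal entries satisfy the remainder bound in (C2). These $\binom p2$ models therefore belong to $\mathcal P$, and each has $|\boldsymbol S|=1$.

The divergence of the data from the law with $\Sigma_2=I$ is $-\frac{n_2}2\log(1-\kappa^2)\le n_2\kappa^2$. By Fano's inequality, the average probability of identifying the pair is at most $(n_2\kappa^2+\log2)/\log\binom p2$, which tends to zero.

*Part ii.* By part i and passage to subsequences, we may assume $n_2\kappa^2\ge1$. Let $R=\lceil1/\varepsilon\rceil$, $q=\lfloor s/8\rfloor-1$ and

$$g(w)=\{2(w-1)\}^R\prod_{a=1}^R\frac{1+3\theta_a/2}{1+\theta_aw}.$$

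Then $g(3/2)=1$, and $|g(w)|\le C|w-1|^R$ for $w\ge0$. Since the $\theta_a$ are distinct, partial fractions give $g=e_0+\sum_ae_a\varphi_a$ for some constants $e_a$. Choose $b\ge\max_a|e_a|$ with $b\sum_a\{\varphi_a(3/2)-\varphi_a(1)\}\ge1$, and put

$$f_0=4\kappa b\sum_a\varphi_a,\qquad f_1=f_0+4\kappa(g-e_0).$$

Both are combinations of the $\varphi_a$ with nonnegative coefficients of size $O(\kappa)$. Also $\delta_{f_0}\ge4\kappa$ and $\delta_{f_1}=\delta_{f_0}+4\kappa$. Define $\rho\in(0,1)$ by $\rho/(1-\rho^2)=\delta_{f_0}/2$.

For small $\kappa_0$, Lemma 3 applies to $(f_0,\rho)$ and to $(f_1,\rho)$. Under the first prior, $\Delta_{2,12}=0$. Under the second, $\Delta_{2,12}=2\kappa\{1+o(1)\}$. For large $s$, all the remaining entries in the blocks have size at least $\kappa$ under both priors.

The laws $\mathbb M(f_0,\rho)$ and $\mathbb M(f_1,\rho)$ differ only in (10), and

$$\Gamma_{f_1}-\Gamma_{f_0}=4\kappa\{g(\bar W)-g(W)\}.$$

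Let $W_{11}$ be the upper left $n_1\times n_1$ block of $W$, and put $W^\circ=\operatorname{diag}(W_{11},\frac32I_{n_2})$. The matrix $W-W^\circ$ has at most $3n_1n_2$ nonzero entries, each centered with variance $O(1/q)$. The identity

$$\varphi_a(W)-\varphi_a(W^\circ)=(I+\theta_aW)^{-1}(W-W^\circ)(I+\theta_aW^\circ)^{-1} \tag{14}$$

then gives $\|g(W)-g(W^\circ)\|_F^2=O_P(n_1n_2/q)$. By (F4),

$$\|g(W^\circ)-g(\bar W)\|_F^2=\|g(W_{11})\|_F^2\le Cn_1\|W_{11}-I\|^{2R}=O_P\{n_1(n_1/q)^R\}.$$

This is $o_P(1)$, because $(n_1/q)^R=O(s^{-\varepsilon R})=O(1/s)$. Consequently,

$$\|\Gamma_{f_1}-\Gamma_{f_0}\|_F^2=O_P(\kappa^2n_1n_2/s)+o_P(1)=o_P(1).$$

The conditional total variation distance tends to zero in probability, and hence in mean. By Lemma 3 (b), the marginal laws of the data under the two priors are within $o(1)$ of each other.

Now use two independent copies of the construction on disjoint sets of predictors, and let the other predictors be independent standard normal variables. Assign $(f_0,f_1)$ to the copies under one hypothesis and $(f_1,f_0)$ under the other. There are at most $8(q+1)\le s$ nonzero entries in $\Delta_2$, and at most two in each row, so all these models belong to $\mathcal P$. The two hypotheses determine two different active sets, both of size $2q+1$, and their data laws are within $o(1)$. The two average probabilities of exact selection therefore sum to at most $1+o(1)$.

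*Part iii.* We again pass to subsequences. Suppose first that $n_2\kappa^2<1$. Under the law with $\Sigma_1=\Sigma_2=I$, some pair is kept with probability $\eta=o(1)$. The model of part i for that pair has divergence at most 1 from this law. By the data processing inequality, the pair is kept under that model with probability at most $(1+\log2)/\log(1/\eta)=o(1)$.

Suppose now that $n_2\kappa^2\ge1$. Then $n_1\le n_1n_2\kappa^2\le n_1^2\kappa^2=o(s)$. Put $q=\lfloor s/4\rfloor-1$. Let $\mathbb P_*$ be the Gaussian law with unit variances in which $q$ fixed disjoint pairs have correlation $1/2$ in class 2, and all other correlations in both classes vanish. At least $p/2$ predictors lie outside these pairs. Hence some pair of those predictors is kept with $\mathbb P_*$-probability $o(1)$. Relabel it as $(1,2)$.

Apply Lemma 3 to this pair and the $q$ fixed pairs, with $R=1$, $\rho=0$ and $f=40\kappa\varphi_1$. Leave the other predictors independent and standard normal. Since $\delta_f=4\kappa$, the resulting models belong to $\mathcal P$ and have $(1,2)\in\boldsymbol S$. By (14), with $\bar W$ in place of $W^\circ$,

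$$\|\Gamma_f-I\|_F^2\le(40\kappa)^2\|W-\bar W\|_F^2=O_P(\kappa^2n_1^2/s)=o_P(1).$$

The marginal law of the data is therefore within $o(1)$ of $\mathbb P_*$. The important pair $(1,2)$ is kept with average probability $o(1)$, which completes the proof. $\square$

### Proof of Corollary 1

Take $\alpha=1/p$ and the smallest admissible $T$, so that $TL=s^{o(1)}$. The stated inequality is equivalent to $b_2>2b_0$ and $b_1+b_2>1+2b_0$, and these imply (5) for large $s$. Under the reverse strict inequality, apply Theorem 2 i if $b_1\ge1$, and Theorem 2 ii with $\varepsilon=1-b_1$ if $b_1<1$. $\square$
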